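# The Price of Few Layers in Stochastic Shortest Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stacked discounted approximation of Chen, Luo, and Rosenberg (2022) solves stochastic shortest path (SSP) problems over $K$ episodes using policies with only $H=O(\ln K)$ layers. We determine how far $H$ can be reduced when the state space is large and the learner competes with a policy class. Let $T$ bound the relevant hitting times, and let $C$ be the number of action sequences the class can choose among in an episode. For $C\gtrsim H^2$, the minimax regret with $H$ layers is

$$\tilde\Theta\Big(T\,C^{\frac{H}{2H+1}}K^{\frac{H+1}{2H+1}}\Big).$$

The lower bound holds for every learner whose policies have $H$ memory states, even with known costs and a stationary optimal policy. The upper bound uses the stacked discounted approximation, which is therefore optimal for every number of layers. In particular, a single discount factor forces regret $K^{2/3}$, and $\Theta(\ln K/\ln\ln K)$ layers are necessary and sufficient for $\tilde O(\sqrt K)$ regret.

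## 1 Introduction

In stochastic shortest path (SSP), an episode lasts until the learner reaches a goal state. A wrong policy may never reach it, so the learner must decide when to give up and switch to a policy that is known to terminate. Giving up late is expensive when the policy is stuck. Giving up early is expensive when it is not.

Existing algorithms often settle this by approximating the SSP with another model. The finite-horizon approximation counts steps, and needs one layer of the policy for each step. The discounted approximation has one layer, but its bias decays slowly. Chen, Luo, and Rosenberg (2022) introduced the *stacked discounted approximation*, which passes through $H=O(\ln K)$ discounted layers before giving up. They used it to obtain near-stationary policy optimization (PO) algorithms for tabular SSP, and proposed it as a basis for function approximation.

We ask whether a better construction could use fewer layers. The approximation itself does not depend on the number of states. We therefore study it in a basic model of function approximation, in which the state space is arbitrary and the learner competes with a policy class $\Pi$. Our results are as follows.

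- In Section 3, we define *$H$-layer learners*. They may move between layers by any state-dependent rule, redesign that rule after every episode, and use unlimited memory between episodes. We bound how well $H$ layers can measure time.
- In Section 4, we prove that every $H$-layer learner suffers regret $\Omega(TC^{H/(2H+1)}K^{(H+1)/(2H+1)})$. The rates for $H=1,2,3$ are $K^{2/3}$, $K^{3/5}$, and $K^{4/7}$. The instances are fully observed and have two actions and known costs.
- In Section 5, we match this bound up to logarithmic factors using the stacked discounted approximation, even with adversarial costs and bandit feedback. Hence the $O(\ln K)$ layers of Chen, Luo, and Rosenberg can be reduced by a factor of $\ln\ln K$ without losing $\tilde O(\sqrt K)$ regret, and by no more.

Our hard instances have exponentially many states. The lower bound thus limits guarantees that do not depend on the number of states, and it does not show that tabular learners need layers. It also uses the fact that the comparator only has to terminate quickly from the states it can reach.

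**Techniques.** A lower bound on the accuracy of clocks is not enough. A learner that recognizes its risky episodes can use a short clock in those episodes alone, and it can reduce the risk by voting among policies in $\Pi$. Our main technical step is an instance in which neither is possible with few layers. A Fourier argument shows that mistakes occur at some rate $\rho$, and that the current layer carries almost no warning of them.

**Related Work.** Finite-horizon approximations of SSP appear in Chen, Luo, and Wei (2021), Chen and Luo (2021), and Cohen et al. (2021). Discounted ones appear in Tarbouriech et al. (2021) and Min et al. (2022). The lower bounds of Cohen et al. (2020), Chen, Luo, and Wei (2021), and Min et al. (2022) are of order $\sqrt K$ and do not depend on the number of layers. Recent work on the power and limits of PO concerns horizon factors in finite-horizon MDPs (Li and Tsuchiya, 2026; Levy et al., 2026; Schlisselberg et al., 2026).

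Chatterjee and Ibsen-Jensen (2012) and Kutay et al. (2026) bound the memory needed to *represent* good behavior in finite-horizon and partially observed models. Here the optimal policy needs no memory, and the layers are needed only for learning. To our knowledge, no earlier result relates the number of layers to the regret exponent.

We borrow several ideas. The optimality of equal-rate clocks is classical (Aldous and Shepp, 1987; O'Cinneide, 1991). Hiding variables behind a random decoder is standard in lower bounds for policy classes (Sekhari et al., 2021; Jia et al., 2023). Our instance resembles a dictatorship test (Håstad, 2001), and its analysis is inspired by the spectral bound of Friedgut (2008) for $t$-intersecting families. Our algorithm uses trajectory importance sampling (Kearns et al., 1999) and Exp4 (Auer et al., 2002).

## 2 Preliminaries

An SSP instance has a finite state space, an initial state $s_{\rm init}$, a goal $g$, a set of $A\ge2$ actions, and an unknown transition function. For a stationary policy $\pi$, let $T^\pi(s)$ be the expected number of steps from $s$ to $g$. Let $V^{\pi,c}(s)$ be the expected cost of those steps under the cost function $c$.

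The *fast policy* $\pi_f$ minimizes $T^\pi(s)$ at every state, and $D=\max_sT^{\pi_f}(s)$ is the diameter. As in Chen, Luo, and Rosenberg (2022), the learner knows $\pi_f$. For a fixed cost function, $T_{\max}$ is the largest hitting time of the optimal proper policy.

**Environments.** For the upper bound, an adversary fixes $c_1,\dots,c_K$ in advance. In episode $k$, each visit to $(s,a)$ incurs an independent cost in $[0,1]$ with mean $c_k(s,a)$. The incurred costs are revealed when the episode ends. This covers stochastic costs, stochastic adversaries, and oblivious adversaries.

For the lower bound, there is one deterministic cost function and the learner knows it. The bound therefore holds under all of these feedback models, and under full information.

**Policy Classes.** The learner is given a finite class $\Pi$ of deterministic stationary policies. A *decision state* is a state at which two members of $\Pi$ disagree. The class has *depth* $r\ge1$ if every possible trajectory from $s_{\rm init}$ makes at most $r$ visits to decision states. We write $C=A^r$.

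For example, a policy may make $r$ high-level choices and otherwise run a fixed low-level controller, which can get stuck after a bad choice. Exponential dependence on the depth is unavoidable in general (Krishnamurthy et al., 2016).

**Key Parameters and Notations.** The learner knows $K$, $r$, and a number $T\ge D$. A *comparator* is a policy $\pi^\circ\in\Pi$ with $T^{\pi^\circ}(s)\le T$ at every state that it can reach from $s_{\rm init}$. The regret against it is

$$R_K=(\text{total cost in $K$ episodes})-\sum_{k=1}^KV^{\pi^\circ,c_k}(s_{\rm init}).$$

We set $R_K=\infty$ if an episode never ends. We write $[n]=\{1,\dots,n\}$. The notation $\tilde O$ hides factors polylogarithmic in $K$ and $|\Pi|$.

## 3 Layered Controllers and Their Clocks

**Definition 1.** An *$H$-layer controller* maintains a layer in $[H]\cup\{\bot\}$, starting from a specified value.

1. At state $s$ in layer $h\in[H]$, it draws its action and its next layer jointly from a distribution that depends only on $(s,h)$.
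2. In layer $\bot$, it follows $\pi_f$ and remains in $\bot$. Entering $\bot$ is called *handing over*.

Before each episode, an *$H$-layer learner* selects such a controller as an arbitrary randomized function of all past observations.

The stacked discounted approximation is the special case in which the layer increases by one with probability $1-\gamma$ at each step, with $\bot$ as layer $H+1$. Discounted approximations and stationary policies have $H=1$. A finite-horizon approximation has $H$ equal to its horizon.

The next lemma says that a clock with $H$ states is either slow or prone to ringing early.

**Lemma 2.** Consider a Markov chain on $[H]$ with a substochastic transition matrix $Q$. Let $\xi\in\{1,2,\dots,\infty\}$ be the number of time steps it spends in $[H]$ before it is killed. For any starting state, any $\tau\ge2$, and any $x\ge1$,

$$\Pr\Big(\xi>\frac{\tau x}4\Big)\ge\frac12\qquad\text{or}\qquad \mathbb E\Big(1-\frac1\tau\Big)^{\xi}\ge\frac{x^{-H}}4 .$$

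*Proof.* For $z\in(0,1)$, let $f_j(z)=\mathbb E_j z^\xi$, where $j$ is the starting state and $z^\infty=0$. Write $\xi$ as a sum of visits and apply the Markov property to get

$$zf_j'(z)=\mathbb E_j[\xi z^\xi]=\sum_{i\in[H]}\sum_{t\ge0}z^tQ^t(j,i)f_i(z).$$

Let $t_i\ge0$ be the first time the chain is at $i$, and put $m_{ji}=\mathbb E_jz^{t_i}$. Then $\sum_tz^tQ^t(j,i)\le m_{ji}/(1-z)$. Also $m_{ji}f_i(z)\le f_j(z)$, because the left side counts only the paths that visit $i$. Hence $zf_j'(z)\le Hf_j(z)/(1-z)$, so $f_j(z)\big((1-z)/z\big)^H$ is nonincreasing in $z$.

Put $\tau'=1+(\tau-1)x$, which is at least $\max\{\tau,\tau x/2\}$. Monotonicity gives

$$f_j(1-1/\tau)\ge x^{-H}f_j(1-1/\tau').$$

If the first alternative fails, then $\xi\le\tau'/2$ with probability at least $1/2$. In that case $f_j(1-1/\tau')\ge\frac12(1-1/\tau')^{\tau'/2}\ge\frac14$. ∎

**Remark 3.** Lemma 2 already limits model-independent reductions on one-state instances. Suppose a clock has mean at most $L$, where $L\ge\tau$. Taking $x=9L/\tau$ shows that it interrupts a geometric episode of mean $\tau$ with probability at least $\frac14(\tau/(9L))^H$. Bias $1/K$ with $L=\tilde O(\tau)$ therefore requires $H=\Omega(\ln K/\ln\ln K)$. The next section shows that adaptive learners cannot escape this trade-off.

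## 4 Hard Instances and the Lower Bound

**Theorem 4.** Let $H,r,T,K$ be positive integers with

$$C=2^r\ge32(H+1)^2,\qquad T\ge2r+2,\qquad K\ge2^{11}C.$$

There is a family of two-action SSP instances with $D=T_{\max}=T$. They share a state space, a cost function with values in $\{1/2,1\}$, a fast policy, and a class $\Pi$ of depth $r$ and size $K^2$. Each instance has a comparator that is optimal from $s_{\rm init}$ among all proper policies. Every $H$-layer learner satisfies, on some instance in the family,

$$\mathbb E[R_K]\ge\frac{T}{256}\,C^{\frac H{2H+1}}K^{\frac{H+1}{2H+1}}.$$

The proof is in Appendix A. We describe the instances here.

**Construction.** Set

$$q=\frac C2,\quad \tau=T-r-1,\quad N=K^2,\quad x=\Big(\frac Kq\Big)^{\frac1{2H+1}},\quad \rho=x^{-(H+1)},\quad\lambda=1-2\rho.$$

The actions are $\pm1$. We first describe a process with visible and hidden variables, indexed by $\theta\in[N]$. The phase and the step number within the split phase are visible. Either action at $s_{\rm init}$ starts the split phase.

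- **Split steps** $t=1,\dots,r-1$. The learner sees a uniform vector $u_t\in\{\pm1\}^N$ and plays $a_t$. A hidden set $W$, initially $[N]$, is replaced by $\{i\in W:u_t(i)=a_t\}$.

- **Test step.** A hidden uniform sign $b$ is drawn. The learner sees $y\in\{\pm1\}^N$, whose coordinates are conditionally independent with

$$\mathbb E[y_i\mid W,b]=\lambda b\,\chi_i(W),\qquad \chi_i(W)=\begin{cases}1&i\in W,\\-\frac1{q-1}&i\notin W.\end{cases}$$

  An action $a\ne b$ is a *mistake*. It is *excused* if $\theta\in W$ and $y_\theta=a$. An unexcused mistake leads to the *trap*, and anything else leads to the *good room*.

- **Waiting steps.** The room is hidden. Action $+1$, *wait*, reaches $g$ with probability $1/\tau$ in the good room and never in the trap. Otherwise it leaves the room unchanged. Action $-1$, *quit*, leads to the exit state.

- **Exit state.** Either action reaches $g$ with probability $1/(\tau-1)$, and otherwise stays at the exit.

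Waiting costs $1/2$, and every other step costs $1$. The class is $\Pi=\{\pi_1,\dots,\pi_N\}$. Policy $\pi_i$ plays $u_t(i)$ at split steps, $y_i$ at the test step, and $+1$ elsewhere.

To obtain a fully observed MDP, we encode the hidden variables in the state. They lie in $\mathcal Z=2^{[N]}\times\{\pm1\}$, where the sign stores $b$ at the test step and the room at waiting steps. Unused components are set to fixed values. Put $n=300KT$ and $M=200n^2|\mathcal Z|$.

A *decoder* is a map $\phi:[M]\to\mathcal Z$ whose fibers have equal size. In the instance $\mathcal M_{\theta,\phi}$, each split, test, or waiting state consists of its visible part and a *tag* in $[M]$. Its hidden value is $\phi(\text{tag})$. A transition to hidden value $z$ draws the new tag uniformly from $\phi^{-1}(z)$. The family consists of all $\mathcal M_{\theta,\phi}$.

**Analysis highlights.** The set $W$ contains the policies that agree with the learner's split actions. Each of them recommends the correct test action with probability $1-\rho$. A learner that remembered $W$ could take a majority vote and be safe. The policies outside $W$ are biased in the opposite direction, just enough to make $y$ uniform when $W$ is forgotten.

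A controller can keep one policy in $W$ by following it. With $H\ll\sqrt C$, however, it cannot keep track of a second one to check the first. We show that every controller errs at rate $\Omega(\rho)$, and that its layer after the test gives almost no warning (Lemma 8).

Lemma 2 now leaves two options. A slow clock wastes $\tau x$ in a $\rho$ fraction of the episodes. A quick clock wastes $\tau$ in an $x^{-H}$ fraction. Our choice of $\rho$ makes both losses of order $\tau x^{-H}$ per episode.

Finally, the learner gets information about $\theta$ only by making mistakes. Each mistake costs $\tau/2$ and tests about a $\rho/q$ fraction of the candidates. Our choice of $x$ balances the cost $\tau q/\rho$ of finding $\theta$ against the cost $K\tau x^{-H}$ of not knowing it.

## 5 Algorithm and Matching Upper Bound

We now show that the stacked discounted approximation attains the rate of Theorem 4. Say that a policy *agrees* with a partial trajectory if it prescribes all of its actions.

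**Algorithm.** The algorithm has a screening phase and a main phase.

- **Parameter tuning.** Set $\iota=2\ln(K|\Pi|)$. If $K<C\iota$, follow $\pi_f$ throughout. Otherwise set

$$L=\lceil2T\rceil\lceil2\log_2K\rceil,\quad x=\Big(\frac K{C\iota}\Big)^{\frac1{2H+1}},\quad 1-\gamma=\frac H{eLx},\quad\eta=\sqrt{\frac{\iota}{L^2CK}}.$$

- **Screening.** For the first $K_0=\lceil Kx^{-H}\rceil$ episodes, play uniformly at decision states and play the common action of $\Pi$ elsewhere. After each step, hand over with probability $1/(2L)$. If $L$ steps are played before handing over and they do not reach $g$, discard every policy that agrees with them. If no policy survives this phase, follow $\pi_f$ afterwards.

- **Policy update.** In each later episode $k$, sample a surviving policy from $w_k(\pi)\propto\exp(-\eta\sum_{K_0<j<k}\hat\ell_j(\pi))$. Run it in all layers of the stacked discounted approximation with parameters $H$ and $\gamma$.

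- **Loss estimator.** Let $\omega_k$ be the episode up to the earliest of reaching $g$, handing over, and completing $L$ steps. Let $G_k$ be its cost, and let $\Pi_{\omega}$ be the set of survivors that agree with $\omega$. Set

$$\hat\ell_k(\pi)=\frac{G_k\,\mathbb I\{\pi\in\Pi_{\omega_k}\}}{w_k(\Pi_{\omega_k})}.$$

The learner counts to $L$ only when processing a finished episode, so this is an $H$-layer learner. Appendix B proves the following guarantee.

**Theorem 5.** For $1\le H\le\log_2K$, every instance, and every comparator, the algorithm satisfies

$$\mathbb E[R_K]=O\Big(T\ln K\cdot\big(C\ln(K|\Pi|)\big)^{\frac H{2H+1}}K^{\frac{H+1}{2H+1}}\Big).$$

**Corollary 6.** Let $H=H(K)$. Expected regret $\sqrt K\cdot\mathrm{poly}(T,C,\ln K,\ln|\Pi|)$ is achievable by $H$-layer learners on all instances if and only if $H=\Omega(\ln K/\ln\ln K)$.

*Proof.* The rate in both theorems is $\sqrt K\cdot K^{1/(4H+2)}$. For sufficiency, apply Theorem 5 with $\min\{H,\lfloor\log_2K\rfloor\}$ layers.

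For necessity, suppose $H\le\log_2K$ and $K$ is large. Apply Theorem 4 with the smallest admissible $r$ and $T$. Then $T$, $C$, and $\ln|\Pi|$ are polylogarithmic in $K$. The assumed guarantee forces $K^{1/(4H+2)}\le(\ln K)^{O(1)}$, which gives the claim. ∎

**Analysis highlights.** The two phases mirror the two costs in the lower bound. Screening uses a short clock and pays $\tilde O(T)$ per episode to remove policies that get stuck with probability above $x^{-(H+1)}$. The main phase can then afford a clock of mean $eLx$, which rings within $L$ steps with probability at most $x^{-H}$. Because the estimator uses only the first $L$ steps, the long clock does not increase its variance.

## 6 Conclusion

For SSP with a policy class, we have determined the minimax regret for each number of layers, up to logarithmic factors. No constant number of layers gives $\sqrt K$ regret, and the stacked discounted approximation makes optimal use of the layers it has. It remains open whether the same exponents arise with a realizable model class. The rate for $C\ll H^2$, where a controller may be able to compare several policies within an episode, is also open.

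## References

- D. Aldous and L. Shepp. The least variable phase type distribution is Erlang. *Stochastic Models*, 1987.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- K. Chatterjee and R. Ibsen-Jensen. Strategy complexity of finite-horizon Markov decision processes and simple stochastic games. arXiv:1209.3617, 2012.
- L. Chen and H. Luo. Finding the stochastic shortest path with low regret: The adversarial cost and unknown transition case. *ICML*, 2021.
- L. Chen, H. Luo, and A. Rosenberg. Policy optimization for stochastic shortest path. *COLT*, 2022.
- L. Chen, H. Luo, and C.-Y. Wei. Minimax regret for stochastic shortest path with adversarial costs and known transition. *COLT*, 2021.
- A. Cohen, Y. Efroni, Y. Mansour, and A. Rosenberg. Minimax regret for stochastic shortest path. *NeurIPS*, 2021.
- A. Cohen, H. Kaplan, Y. Mansour, and A. Rosenberg. Near-optimal regret bounds for stochastic shortest path. arXiv:2002.09869, 2020.
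- E. Friedgut. On the measure of intersecting families, uniqueness and stability. *Combinatorica*, 2008.
- J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.
- Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? *NeurIPS*, 2023.
- M. Kearns, Y. Mansour, and A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.
- A. Krishnamurthy, A. Agarwal, and J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.
- E. Kutay, A. Eryilmaz, and N. Shroff. Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414, 2026.
- O. Levy, A. Rosenberg, A. Cohen, and Y. Mansour. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.
- M. Li and T. Tsuchiya. Closing the horizon gap in policy optimization for adversarial MDPs. arXiv:2610.12362, 2026.
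- Y. Min, J. He, T. Wang, and Q. Gu. Learning stochastic shortest path with linear function approximation. *ICML*, 2022.
- C. O'Cinneide. Phase-type distributions and majorization. *Ann. Appl. Probab.*, 1991.
- O. Schlisselberg, A. Cohen, and Y. Mansour. Improved regret via variance-aware policy optimization in adversarial MDPs. arXiv:2611.17469, 2026.
- A. Sekhari, C. Dann, M. Mohri, Y. Mansour, and K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*, 2021.
- J. Tarbouriech, R. Zhou, S. Du, M. Pirotta, M. Valko, and A. Lazaric. Stochastic shortest path: Minimax, parameter-free and towards horizon-free regret. *NeurIPS*, 2021.

## Appendix A: Omitted Details for Section 4

**Extra Notations.** The *ideal process* with parameter $\theta$ has the dynamics of Section 4, except that all tags are independent and uniform on $[M]$. The *null process* is the ideal process in which no mistake is ever excused.

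The assumptions of Theorem 4 give $q\ge16(H+1)^2\ge64$, $K/q\ge2^{12}$, and $\tau\ge\max\{2,T/2\}$. They also give

$$\frac qK\le\rho\le\frac1{64},\qquad K\rho=qx^H\ge64\cdot(2^{12})^{1/3}=1024. \tag{1}$$

### A.1 Properties of the Instances

Always playing $-1$ has hitting time $\tau-1$ from the exit, $\tau$ from either room, and $T$ from $s_{\rm init}$. Waiting once before quitting gives hitting time $\tau$ in the good room and $\tau+1$ in the trap. Actions in the earlier phases do not affect the hitting time. So always playing $-1$ is a fast policy in every instance, and $D=T$.

The Bellman equations give optimal values $\tau-1$ at the exit, $\tau$ in the trap, and $\tau/2$ in the good room. At a test state, action $b$ leads to the good room, so the optimal value is $1+\tau/2$. Each earlier step adds $1$. An optimal policy waits in the good room and quits in the trap, so $T_{\max}=T$.

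Define the *excess* of a step as $Q^\star(s,a)-V^\star(s)$. It is zero except in three cases:

| Step | Excess |
|---|---|
| Unexcused mistake | $\tau/2$ |
| Quitting in the good room | $\tau/2$ |
| Waiting in the trap | $1/2$ |

We use the same table to define excess in the ideal and null processes.

Policy $\pi_\theta$ keeps $\theta$ in $W$ and plays $y_\theta$, so all its mistakes are excused. It never incurs excess, and it is therefore optimal from $s_{\rm init}$. Its hitting time is at most $T$ at every state it reaches, so it is a comparator.

If the expected total number of steps is infinite, then $\mathbb E[R_K]=\infty$, since every step costs at least $1/2$. Otherwise, telescoping $V^\star$ and applying optional stopping gives

$$\mathbb E[R_K]=\mathbb E[\text{total excess}]. \tag{2}$$

### A.2 Proof of Theorem 4

Fix a learner and put $\Lambda=\tau Kx^{-H}/64$. Steps 1–3 concern the null process.

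**Step 1: the excess reaches $\Lambda$.** Let $Y_k$ be the excess of episode $k$, truncated at $\tau x$ and then divided by $\tau x$. If an earlier episode never ends, the total excess is almost surely infinite, and we set $Y_k=1$.

By Lemma 9, $Y_k\in[0,1]$ has conditional mean at least $\rho/32$ given the past. Convexity shows that $e^{-Y_k}$ has conditional mean at most $\exp(-(1-1/e)\rho/32)$. Markov's inequality and (1) then give

$$\Pr\Big(\sum_kY_k\le\frac{K\rho}{64}\Big)\le e^{-K\rho/256}\le e^{-4}<0.02.$$

Since $\tau x\cdot K\rho/64=\Lambda$, the total excess reaches $\Lambda$ with probability at least $0.98$. Stop the process at the first step where it does, or at the end of the interaction.

**Step 2: the stopped process is short.** It contains at most $2\Lambda+1\le KT$ waits in the trap. The expected number of other steps is at most $K(r+1+2\tau)\le2KT$. By Markov's inequality, it has at most $n=300KT$ steps with probability at least $0.99$.

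**Step 3: few values of $\theta$ are tested.** A mistake can be excused only for $\theta\in B=\{i\in W:y_i\ne b\}$. We may generate $y$ on $W$ by marking each index in $[N]$ independently with probability $\rho$, and setting $y_i=-b$ exactly at the marked indices.

For each of the $q$ fixed sequences of split actions, the number of marked indices that match it is $\mathrm{Binomial}(N,\rho/q)$. By a Chernoff bound and a union bound, $|B|\le2N\rho/q$ holds in every episode, except with probability

$$Kq\,e^{-N\rho/(3q)}\le K^2e^{-K/3}\le0.01.$$

The stopped process contains at most $2\Lambda/\tau+1$ mistakes. On the event above, the fraction of $\theta\in[N]$ for which one of them would be excused is at most

$$\frac{2\rho}q\Big(\frac{Kx^{-H}}{32}+1\Big)=\frac1{16}+\frac{2\rho}q<0.1.$$

**Step 4: passing to a real instance.** Draw $\theta$ uniformly. Couple the ideal process with parameter $\theta$ to the null process, so that they coincide until the first excused mistake. By Steps 1–3, the ideal process accumulates excess $\Lambda$ within $n$ steps with probability at least $0.86$.

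By Lemma 7, the same event has probability at least $0.85$ in $\mathcal M_{\theta,\phi}$ when $\phi$ is also uniform. Some fixed pair $(\theta,\phi)$ attains this probability. Excess is nonnegative, so (2) gives

$$\mathbb E[R_K]\ge0.85\,\Lambda\ge\frac{0.85\,TK}{128}\Big(\frac C{2K}\Big)^{\frac H{2H+1}}\ge\frac T{256}\,C^{\frac H{2H+1}}K^{\frac{H+1}{2H+1}}.\qquad∎$$

### A.3 Extra Lemmas for Section 4

**Lemma 7.** Fix $\theta$ and a learner, and draw the decoder $\phi$ uniformly. Consider any event determined by the first $n$ steps, including their hidden values. Its probability in $\mathcal M_{\theta,\phi}$ is at least its probability in the ideal process minus $0.01$.

*Proof.* Condition on the learner's random seed. Consider a history with $t\le n$ tags, all distinct, and with specified hidden values. Its ideal probability is $pM^{-t}$, where $p$ collects all factors other than the tag draws.

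Its real probability is $p(|\mathcal Z|/M)^t$ times the probability that $\phi$ maps these tags to the specified values. The latter probability is at least $(1/|\mathcal Z|-n/M)^t$. The ratio of the real to the ideal probability is therefore at least $1-n^2|\mathcal Z|/M$.

In the ideal process, a tag repeats with probability at most $n^2/M$. The total loss is at most $2n^2|\mathcal Z|/M=0.01$. ∎

**Lemma 8.** Run any $H$-layer controller for one episode of the null process. For $j\in[H]\cup\{\bot\}$, let $p_j$ be the probability that its layer after the test step is $j$. Let $v_j$ be the probability that this happens and the test action is a mistake. There are numbers $w_j\ge0$ such that

$$p_j\ge w_j,\qquad v_j\ge\rho w_j,\qquad\sum_jw_j\ge\frac12.$$

*Proof.* Let $\mu$ be the law of a random subset of $[N]$ that contains each index independently with probability $1/q$. Under $\mu$, the variables $\chi_i$ are independent, with mean zero and variance $\sigma^2=1/(q-1)$. Write $\chi_I=\prod_{i\in I}\chi_i$ and $y_I=\prod_{i\in I}y_i$. Then $\{\sigma^{-|I|}\chi_I\}$ is orthonormal under $\mu$, and $\{y_I\}$ is orthonormal for uniform $y$.

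For each layer $h\in[H]\cup\{\bot\}$, define

$$F_h(U)=\frac{\Pr(W=U,\ \text{the layer at the test step is }h)}{\mu(U)},\qquad\beta_h=\mathbb E_\mu F_h.$$

Thus $\sum_h\beta_h=1$. For each of the $q$ fixed sequences of split actions, the set of indices that match it has law $\mu$. The set $W$ is always one of these $q$ sets. Hence $F_h\le q$ and $\|F_h\|_2^2\le q\beta_h$.

Let $\psi_{haj}(y)$ be the probability, averaged over the tag, that the controller in layer $h$ plays $a$ and moves to $j$ when it sees $y$. Write $\mathbb E_y$ for expectation over uniform $y$. Then $\|\psi_{haj}\|_2^2\le\mathbb E_y\psi_{haj}$ and $\sum_{a,j}\psi_{haj}=1$.

For $z\in[-1,1]$, let $\Phi_j(z)\ge0$ be the value that $v_j$ would have if $\lambda$ were replaced by $z$. Given $(W,b)$, the vector $y$ then has density $\prod_i(1+zb\chi_i(W)y_i)$ with respect to the uniform law. A mistake means $b=-a$. Expanding the product gives $\Phi_j(z)=\sum_{d\ge0}\alpha_{j,d}z^d$, where

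$$\alpha_{j,d}=\frac12\sum_{h,a}(-a)^d\sum_{|I|=d}\mathbb E_\mu[F_h\chi_I]\;\mathbb E_y[\psi_{haj}\,y_I].$$

In particular, $2\sum_j\alpha_{j,0}=1$. Negating $b$ has the same effect on $y$ as negating $z$, so

$$v_j=\Phi_j(\lambda),\qquad p_j=\Phi_j(\lambda)+\Phi_j(-\lambda).$$

We next show that these polynomials are nearly affine. Put $e_j=\sum_{d\ge2}(d-1)|\alpha_{j,d}|$. Since $\sigma\le1/2$, we have $(d-1)\sigma^d\le\sigma^2$ for every $d\ge2$. Cauchy–Schwarz and Parseval give

$$2\sum_je_j\le\sigma^2\sum_{h,a,j}\|F_h\|_2\|\psi_{haj}\|_2\le\sigma^2\sqrt q\sum_{h,a,j}\sqrt{\beta_h\,\mathbb E_y\psi_{haj}}.$$

The last sum has $2(H+1)^2$ terms, and their squares sum to one. Since $H+1\le\sqrt q/4$, it follows that

$$2\sum_je_j\le\frac{\sqrt{2q}\,(H+1)}{q-1}\le\frac{\sqrt2\,q}{4(q-1)}\le\frac12.$$

Set $w_j=2\max\{\alpha_{j,0}-e_j,0\}$, so that $\sum_jw_j\ge1/2$. The odd terms cancel in $p_j$, which gives $p_j\ge w_j$.

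To bound $v_j$, use $\Phi_j(1)\ge0$ to eliminate the linear term:

$$v_j\ge\Phi_j(\lambda)-\lambda\Phi_j(1)=(1-\lambda)\alpha_{j,0}-\sum_{d\ge2}\alpha_{j,d}(\lambda-\lambda^d)\ge(1-\lambda)(\alpha_{j,0}-e_j).$$

The last step uses $0\le\lambda-\lambda^d\le(d-1)(1-\lambda)$. Since $1-\lambda=2\rho$ and $v_j\ge0$, we obtain $v_j\ge\rho w_j$. ∎

**Lemma 9.** For any $H$-layer controller, the excess $Z$ of one episode of the null process satisfies $\mathbb E\min\{Z,\tau x\}\ge\tau x^{-H}/32$.

*Proof.* Waiting states look the same in both rooms, and their tags are independent. As long as the goal is not reached, the layer therefore follows the same Markov chain on $[H]$ in both rooms. We kill this chain when the controller quits or hands over.

Let $\xi$ be its lifetime when started in layer $j$, with $\xi=0$ for $j=\bot$. If the goal is not reached first, the controller waits at least $\xi-1$ times and at most $\xi$ times before quitting. Each $j$ satisfies one of the two alternatives of Lemma 2, with $\bot$ satisfying the second. We bound the contribution of each $j$ using Lemma 8.

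*First alternative.* After a mistake, $Z\ge\tau/2+(\xi-1)/2\ge\xi/2$. This exceeds $\tau x/8$ with probability at least $1/2$. The contribution of $j$ is at least

$$v_j\frac{\tau x}{16}\ge w_j\frac{\tau\rho x}{16}=w_j\frac{\tau x^{-H}}{16}.$$

*Second alternative.* After a mistake, $Z\ge\tau/2$. Without a mistake, the controller quits in the good room with probability at least $\mathbb E(1-1/\tau)^\xi\ge x^{-H}/4$, and then again $Z\ge\tau/2$. The contribution of $j$ is at least

$$p_j\frac{\tau x^{-H}}8\ge w_j\frac{\tau x^{-H}}8.$$

Summing over $j$ and using $\sum_jw_j\ge1/2$ proves the claim. ∎

## Appendix B: Omitted Details for Section 5

### B.1 Proof of Theorem 5

If $K<C\iota$, following $\pi_f$ has expected regret at most $TK$, which is within the claimed bound. Assume $K\ge C\iota$ and put $\rho=x^{-(H+1)}$. Then $K_0\le K$, $K_0\rho\ge C\iota$, and $H\le L$.

Let $p(\pi)$ be the probability that $\pi$ has not reached $g$ after $L$ steps. From any state it can reach, the comparator finishes within $\lceil2T\rceil$ steps with probability at least $1/2$. Hence $p(\pi^\circ)\le K^{-2}$.

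**Screening.** Each screening episode has expected cost at most $2L+T$. It plays $L$ steps without handing over with probability at least $1/2$, unless it reaches $g$ first. Its uniform choices reproduce the actions along any given trajectory of $\pi$ with probability at least $1/C$. So it discards $\pi$ with probability between $p(\pi)/(2C)$ and $p(\pi)$.

The comparator is therefore discarded with probability at most $K_0/K^2\le1/K$. Some policy with $p(\pi)>\rho$ survives with probability at most

$$|\Pi|\,e^{-K_0\rho/(2C)}\le|\Pi|\,e^{-\iota/2}=\frac1K.$$

Call screening *successful* if neither event occurs. Every later episode has expected cost at most $H/(1-\gamma)+T=eLx+T$. Unsuccessful screening thus contributes $O(Lx)$ to the expected regret. From now on, condition on a successful outcome.

**Approximation error.** Let $\ell_k(\pi)$ be the expectation of $G_k$ when $\pi$ is sampled. Costs are nonnegative, so $\ell_k(\pi^\circ)\le V^{\pi^\circ,c_k}(s_{\rm init})$.

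The probability of handing over within $L$ steps is at most

$$\binom LH(1-\gamma)^H\le\Big(\frac{eL(1-\gamma)}H\Big)^H=x^{-H}.$$

In that case the remaining expected cost is at most $T$. The probability of completing $L$ steps without reaching $g$ or handing over is at most $p(\pi)\le\rho$. In that case the remaining expected cost is at most $eLx+T$. The expected cost of an episode with a surviving policy $\pi$ is therefore at most

$$\ell_k(\pi)+(eL+2T)x^{-H}. \tag{3}$$

**Estimation error.** Include the clock's moves in the description of a prefix $\omega$. Let $m(\omega)$ be the product of its transition and clock probabilities. The clock does not depend on the sampled policy, so $\omega_k=\omega$ has probability $m(\omega)w_k(\Pi_\omega)$. It follows that $\hat\ell_k(\pi)$ is conditionally unbiased for $\ell_k(\pi)$.

Since $G_k\le L$, the conditional second moment satisfies

$$\mathbb E\sum_\pi w_k(\pi)\hat\ell_k(\pi)^2\le L^2\sum_{\omega:\,\Pi_\omega\ne\emptyset}m(\omega)\le L^2C.$$

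For the last inequality, run the same clock while playing uniformly at decision states and following the common action elsewhere. This generates each prefix in the sum with probability at least $m(\omega)/C$.

For nonnegative losses, exponential weights satisfies the standard inequality (see Auer et al., 2002)

$$\sum_{k>K_0}\big(\langle w_k,\hat\ell_k\rangle-\hat\ell_k(\pi^\circ)\big)\le\frac{\ln|\Pi|}\eta+\frac\eta2\sum_{k>K_0}\sum_\pi w_k(\pi)\hat\ell_k(\pi)^2.$$

Taking expectations gives

$$\mathbb E\sum_{k>K_0}\big(\langle w_k,\ell_k\rangle-\ell_k(\pi^\circ)\big)\le L\sqrt{C\iota K}\le LKx^{-H}. \tag{4}$$

**Putting everything together.** Add the cost of screening, the contribution of unsuccessful screening, and the bounds (3) and (4):

$$\mathbb E[R_K]\le K_0(2L+T)+O(Lx)+K(eL+2T)x^{-H}+LKx^{-H}.$$

Since $1\le x\le Kx^{-H}$ and $T\le L$, this is $O(LKx^{-H})$. Substituting the values of $L$ and $x$ proves the theorem. ∎
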